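\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\Pol}{\mathscr{P}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\nw}[2]{\Vert #1\Vert_{(#2)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On the optimal conditioning of polynomial histopolation\\ in Gegenbauer bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial histopolation recovers a polynomial of degree $d-1$ from its integrals, or its averages, over $d$ segments. For Chebyshev segments and the Chebyshev basis of the second kind, Bruni Bruno and Serra-Capizzano proved that the Euclidean conditioning tends to $\pi/2$ for integrals and is $O(d)$ for averages. We study how far these values can be lowered by choosing other segments in $[-1,1]$. For averages the optimal order is $\sqrt d$, and it cannot be reached without heavy overlap. More generally, in the orthonormal Gegenbauer basis of any fixed parameter $\lambda>0$, the least conditioning for averages over segments that overlap at most $L$ times has order
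\[
d^{\lambda/(\lambda+1)}+\Big(\frac{d}{\log d}\Big)^{\lambda-2}+\Big(\frac{d}{L+\log d}\Big)^{\lambda}.
\]
In these bases, overlapping segments therefore beat every set of interpolation nodes in $[-1,1]$ by a power of $d$. For integrals and the Chebyshev basis of the second kind, we prove a lower bound in terms of the total arc-length of the segments. It shows that $\pi/2$ is asymptotically optimal among all families that cover the interval.
\end{abstract}

\section{Introduction}

Let $I=[-1,1]$, and let $s_i=[\alpha_i,\beta_i]\subset I$, $i=1,\ldots,d$, be segments of positive length. A histopolant of an integrable function $f$ is a polynomial $p\in\Pol_{d-1}$ with the same integral as $f$ on each $s_i$. Once a basis $b_1,\ldots,b_d$ of $\Pol_{d-1}$ is fixed, $p$ is found by solving a linear system with one of the Vandermonde matrices
\begin{equation}\label{eq:V}
[V_d]_{i,j}:=\int_{s_i}b_j(x)\,\de x,\qquad
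[\widetilde V_d]_{i,j}:=\frac1{|s_i|}\int_{s_i}b_j(x)\,\de x .
\end{equation}
The second one is called \emph{normalized}. It tends to the matrix of nodal interpolation when the segments shrink to points. We are interested in the Euclidean conditioning $\kappa_2=\sigma_1/\sigma_d$, the ratio of the extreme singular values, with $\kappa_2=\infty$ for a singular matrix.

Explicit results mostly concern special classes of segments. Three of them, singled out in \cite{BE}, will appear below:
\begin{itemize}
\item[(C1)] chains, in which consecutive segments share an endpoint;
\item[(C2)] segments $[\cos(\tau_i+\rho),\cos(\tau_i-\rho)]$ with a common arc-length $2\rho$;
\item[(C3)] nested segments with a common endpoint.
\end{itemize}

\begin{example}\label{ex:known}
Let $b_j=U_{j-1}$ be the Chebyshev polynomials of the second kind. In the class (C2), take $\tau_i=(i-\frac12)\pi/d$ and $\rho=a\pi/d$, with $0<a<1$. Bruni Bruno and Serra-Capizzano \cite[Theorem 3.13 and Proposition 3.17]{BS} proved that
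\[
\lim_{d\to\infty}\kappa_2(V_d)=\max\Big\{\sqrt2,\ \frac{a\pi}{\sin(a\pi)}\Big\},\qquad \kappa_2(\widetilde V_d)=O(d).
\]
For $a=1/2$ the segments form a chain and are called \emph{Chebyshev segments}. The limit is then $\pi/2$, and $\kappa_2(\widetilde V_d)\le d$.
\end{example}

We ask how much can be gained when the segments are arbitrary. For $\widetilde V_d$ the answer depends on the \emph{overlap} of the family, that is, the largest number of segments whose interiors have a common point. To describe it in general, set
\[
\nw{p}{\lambda}^2:=\int_{-1}^1p(x)^2(1-x^2)^{\lambda-1/2}\,\de x=\int_0^\pi p(\cos\theta)^2\sin^{2\lambda}\theta\,\de\theta ,\qquad \lambda>0,
\]
and let $b_j$ be the Gegenbauer polynomials, orthonormal for this norm. The value $\lambda=1/2$ gives the Legendre basis. The value $\lambda=1$ gives $\sqrt{2/\pi}\,U_{j-1}$, and hence the same conditioning as $U_{j-1}$. Define
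\[
\Gamma_\lambda(d,L):=\inf\big\{\kappa_2(\widetilde V_d):\ s_1,\ldots,s_d\subset I \text{ have overlap at most } L\big\}.
\]
The choice $L=d$ puts no restriction on the segments.

In the nodal setting, the least conditioning in the monomial basis was studied by Beckermann \cite{Beck}, and bases of orthogonal polynomials were considered by Gautschi \cite{Gau}. For histopolation, the analysis of \cite{BS} has been continued by Guessab, Nudo and Serra-Capizzano. In \cite{GNS1,GNS3} they study the singular value distribution of Jacobi weighted matrices on chains. In \cite{GNS2} they obtain further diagonal Gram matrices, and they show that $d$ segments with endpoints on a grid of $d+1$ points are unisolvent exactly when they form a tree on the grid. Our families are trees in this sense. The general bound of \cite[Remark 4]{GNS2} multiplies the conditioning of the underlying chain by a combinatorial factor, so it cannot reveal a gain from overlap. To our knowledge, neither such a gain nor lower bounds valid for all families were known in the bases considered here.

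\medskip
\noindent\textbf{Outline of the paper and main results.} Our main result, Theorem \ref{thm:main}, is that
\begin{equation}\label{eq:main}
\Gamma_\lambda(d,L)\asymp d^{\lambda/(\lambda+1)}+\Big(\frac{d}{\log d}\Big)^{\lambda-2}+\Big(\frac{d}{L+\log d}\Big)^{\lambda}
\end{equation}
for $d\ge2$ and $1\le L\le d$, with constants depending only on $\lambda$. For the basis of Example \ref{ex:known}, the optimal order is thus $\sqrt d$ with unrestricted overlap and $d/\log d$ for segments with disjoint interiors. Section \ref{sec:lower} gives a simple family with conditioning $O(\sqrt d)$ and proves the lower bound in \eqref{eq:main}. Section \ref{sec:upper} constructs families that attain it.

Section \ref{sec:nonnorm} treats $V_d$ in the basis $U_{j-1}$. Theorem \ref{thm:arc} bounds $\kappa_2(V_d)$ from below in terms of the total arc-length $2a\pi$ of the segments, with the asymptotically best constant when $0<a\le1/2$. It follows that Chebyshev segments are asymptotically optimal among all coverings of $I$, and that lengths bounded away from zero force at least linear growth.

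\section{Ill-conditioning: lower bounds for the normalized matrix}\label{sec:lower}

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\lambda$, and $X\asymp Y$ if also $Y\lesssim X$. Unless otherwise stated, $d$ is larger than a constant depending only on $\lambda$. The average of $p$ on a segment $s$ is denoted by $\av ps$. Since the basis is orthonormal, $\sigma_1^2(\widetilde V_d)$ and $\sigma_d^2(\widetilde V_d)$ are the maximum and the minimum of
\[
\frac{1}{\nw p\lambda^{2}}\sum_{i=1}^d\av p{s_i}^2,\qquad p\in\Pol_{d-1}\setminus\{0\}.
\]
In Sections \ref{sec:lower} and \ref{sec:upper} we often omit the argument $\widetilde V_d$. The choice $p=1$ gives
\begin{equation}\label{eq:const}
\sigma_d\lesssim\sqrt d\lesssim\sigma_1 .
\end{equation}

\subsection{A motivating example}\label{ssec:example}

Take the basis $U_{j-1}$ and the Chebyshev segments $c_k=[x_k,x_{k-1}]$, where $x_k=\cos(k\pi/d)$. Call $V_d^{\mathrm{Ch}}$ their non-normalized matrix. By \cite[Proposition 3.1]{BS}, its squared singular values are $4/d$ and $2d\,j^{-2}\sin^2(j\pi/(2d))$, $1\le j<d$. They lie in $[2/d,\pi^2/(2d)]$, so $\kappa_2(V_d^{\mathrm{Ch}})\le\pi/2$. Normalization spoils this bound because the segments near $\pm1$ are very short. We lengthen them.

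Let $n$ be the least integer with $\ell:=1-x_n\ge\pi/(2d)$, so that $n=\sqrt{d/\pi}+O(1)$. For $k\le n$ replace $c_k$ by $s_k=[x_n,x_{k-1}]$, and do the same symmetrically near $-1$. The new family is a chain with a group of class (C3) at each end.

Its normalized matrix is $\widetilde V_d=TV_d^{\mathrm{Ch}}$, where $T$ has three diagonal blocks. The central one is $\mathrm{diag}(1/|c_k|)_{n<k\le d-n}$. The first one maps $z\in\R^n$ to the vector with entries
\[
u_k=\frac{z_k+\cdots+z_n}{|s_k|},
\]
and the last one is its mirror image. The lengths $|c_k|$ increase towards the centre of $I$, so
\[
(n-k+1)\frac\ell n\le|s_k|\le\ell\quad(k\le n),\qquad \frac\ell n\le|c_k|\le\frac\pi d\le2\ell\quad(n<k\le d-n).
\]
The discrete Hardy inequality gives $\Vert T\Vert_2\le2n/\ell$. Since $z_k=|s_k|u_k-|s_{k+1}|u_{k+1}$ for $k<n$ and $z_n=|s_n|u_n$, we also have $\Vert T^{-1}\Vert_2\le2\ell$. Hence
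\begin{equation}\label{eq:sqrt}
\kappa_2(\widetilde V_d)\le2\pi n=2\sqrt{\pi d}+O(1).
\end{equation}
We shall see that no family improves on this order.

\subsection{Two test polynomials}

We identify even trigonometric polynomials in $\theta$ with algebraic polynomials in $x=\cos\theta$. The Fej\'er kernel
\[
F_m(\theta):=\Big(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\Big)^2
\]
has degree $m-1$. It equals $1$ at $0$, vanishes at $2\pi k/m$ for $0<k<m$, and is at least $4/\pi^2$ for $|\theta|\le1/m$. Moreover,
\begin{equation}\label{eq:fejer}
0\le F_m(\theta)\le\min\Big\{1,\frac{\pi^2}{m^2\theta^2}\Big\}\quad(|\theta|\le\pi),\qquad \sum_{k=0}^{m-1}F_m\Big(\theta-\frac{2\pi k}m\Big)=1 .
\end{equation}
Put $J_t:=[\cos t,1]$. The first lemma shows that $\sigma_1$ is large if many segments lie in $J_t$. Testing with a nonnegative polynomial concentrated at an endpoint is a classical device for equal-weight quadrature, going back to Bernstein; see \cite{Kui}.

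\begin{lemma}\label{lem:count}
Let $(\log d)/d\le t\le1$ and $\eta_i:=|s_i\cap J_t|/|s_i|$. Then
\[
\sum_{i=1}^d\eta_i^2\lesssim\sigma_1^2\,t^{2\lambda+1}\lesssim\kappa_2^2\,d\,t^{2\lambda+1}.
\]
\end{lemma}

\begin{proof}
Let $m=\lfloor1/t\rfloor$, $r=\lceil\lambda\rceil+1$ and $q(\cos\theta)=F_m(\theta)^r$. Then $q\in\Pol_{d-1}$, $q\ge0$ on $I$ and $q\gtrsim1$ on $J_t$, so $\eta_i\lesssim\av q{s_i}$. By \eqref{eq:fejer}, $\nw q\lambda^2\lesssim t^{2\lambda+1}$. This gives the first inequality. The second follows from \eqref{eq:const}.
\end{proof}

The second lemma provides an oscillating polynomial that is concentrated in $J_t$ and is not seen by a prescribed set of segments.

\begin{lemma}\label{lem:test}
There is $A=A(\lambda)\ge1000$ with the following property. Let $A(\log d)/d\le t\le1$, and let $\mathcal F$ be a set of at most $dt/500$ segments in $I$. Then there is $p\in\Pol_{d-1}$ such that
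\begin{itemize}
\item[(i)] $\int_sp=0$ for every $s\in\mathcal F$;
\item[(ii)] $|\int_sp|\le2$ for every segment $s\subset I$;
\item[(iii)] $|p|\le d^{-2\lambda}$ on $I\setminus J_{t/2}$;
\item[(iv)] $\nw p\lambda\gtrsim d\,t^{\lambda-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
We first build a cut-off. Let $m=\lceil16\pi/t\rceil$, $r=\lfloor d/(2m)\rfloor\ge dt/104-1$ and $H=F_m^r$. By \eqref{eq:fejer}, $H\le4^{-r}$ for $t/8\le|\theta|\le\pi$. Since $H\ge0$ has degree at most $d/2$ and $H(0)=1$, its mean value is at least $1/(d+1)$. The even trigonometric polynomial
\[
W(\theta):=\int_{-3t/8}^{3t/8}H(\theta-u)\,\de u\Big/\int_{-\pi}^\pi H(u)\,\de u
\]
therefore takes values in $[0,1]$. It is within $(d+1)4^{-r}$ of $1$ on $[0,t/4]$, and within the same distance of $0$ on $[t/2,\pi]$. We choose $A$ so large that $(d+1)4^{-r}\le\frac12d^{-2\lambda-2}$.

Now let $N=\lfloor d/2\rfloor$, $\omega=2\pi/N$ and $n=\lfloor t/(16\omega)\rfloor$. Then $n\asymp dt$ and $n/2\ge dt/500$. For $y=(y_{n+1},\ldots,y_{2n})\in[-1,1]^n$ define $P\in\Pol_d$ by
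\[
P(\cos\theta)=W(\theta)\sum_{j=n+1}^{2n}y_j\big(F_N(\theta-2j\omega)+F_N(\theta+2j\omega)\big),
\]
and put $p=P'$. By \eqref{eq:fejer}, $|P(\cos\theta)|\le W(\theta)$. This gives (ii). It also gives (iii), by Markov's inequality on $[-1,\cos(t/2)]$.

Condition (i) consists of at most $n/2$ homogeneous linear equations in $y$. They cut a nonempty polytope out of the cube $[-1,1]^n$. We take $y$ to be a vertex of this polytope, so that $|y_j|=1$ for at least $n/2$ indices $j$. For each of them, $f(\theta):=P(\cos\theta)$ vanishes at $(2j-1)\omega$ and has modulus at least $1/2$ at $2j\omega\le t/4$. The integral of $f'^2$ between these two points is thus at least $1/(4\omega)$, and $\sin\theta\asymp t$ there. Hence
\[
\nw p\lambda^2=\int_0^\pi f'(\theta)^2\sin^{2\lambda-2}\theta\,\de\theta\gtrsim n\,d\,t^{2\lambda-2}\asymp d^2t^{2\lambda-1}.\qedhere
\]
\end{proof}

\subsection{A conditioning result for generic segments}

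\begin{theorem}\label{thm:lower}
Let $\lambda>0$. For any $d$ segments in $I$ with overlap at most $L$,
\[
\kappa_2(\widetilde V_d)\gtrsim d^{\lambda/(\lambda+1)}+\Big(\frac{d}{\log d}\Big)^{\lambda-2}+\Big(\frac{d}{L+\log d}\Big)^{\lambda}.
\]
\end{theorem}

\begin{proof}
We bound $\kappa_2$ from below by each term in turn. For the first one take $t=d^{-1/(\lambda+1)}$, so that $t^{-\lambda}=dt=d^{\lambda/(\lambda+1)}$. If more than $dt/500$ segments are contained in $J_t$, then Lemma \ref{lem:count} gives $\kappa_2\gtrsim t^{-\lambda}$.

Otherwise, apply Lemma \ref{lem:test} to the segments contained in $J_t$. Let $s_i$ be any other segment. If it misses $J_{t/2}$, then $|\av p{s_i}|\le d^{-2\lambda}$. If it meets $J_{t/2}$, then it contains $J_t\setminus J_{t/2}$, whose length is $\asymp t^2$. In this case $|\av p{s_i}|\le2/|s_i|\lesssim t^{-2}\eta_i$. By Lemma \ref{lem:count} and \eqref{eq:const},
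\[
\sigma_d\,d\,t^{\lambda-1/2}\lesssim\Big(\sum_i\av p{s_i}^2\Big)^{1/2}\lesssim t^{-2}\sigma_1t^{\lambda+1/2}+\sigma_1d^{-2\lambda}\lesssim\sigma_1t^{\lambda-3/2}.
\]
Thus $\kappa_2\gtrsim dt$, which settles the first term.

For the other two terms, call $t$ admissible if $A(\log d)/d\le t\le1$. Suppose that for some admissible $t$ at most $dt/500$ segments meet $J_{t/2}$. Lemma \ref{lem:test}, applied to these segments, gives $\sigma_d\,d\,t^{\lambda-1/2}\lesssim\sigma_1d^{-2\lambda}$. Then $\kappa_2\gtrsim d^\lambda$, and the theorem follows.

We may therefore assume that, for each admissible $t$, more than $dt/500$ segments meet $J_{t/2}$. Each of them lies in $J_t$ or contains $J_t\setminus J_{t/2}$, so it has $\eta_i\gtrsim t^2$. Lemma \ref{lem:count} yields $dt\cdot t^4\lesssim\kappa_2^2\,d\,t^{2\lambda+1}$, that is, $\kappa_2\gtrsim t^{2-\lambda}$. The choice $t=A(\log d)/d$ gives the second term.

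Finally, take $t=A(L+\log d)/d$. If $t>1$, the third term is bounded and there is nothing to prove. Let $t\le1$. A segment that meets $J_{t/2}$ and does not lie in $J_t$ has $\cos t$ in its interior, and there are at most $L\le dt/1000$ such segments. So at least $dt/1000$ segments lie in $J_t$, and Lemma \ref{lem:count} gives $\kappa_2\gtrsim t^{-\lambda}$.
\end{proof}

\section{Optimal conditioning: overlapping segments}\label{sec:upper}

The construction has three steps. We find a chain whose averages control $\nw p\lambda$, we move its ends slightly away from $\pm1$, and we replace its outer segments by longer ones.

\subsection{A stable chain}

Let $x_1>\cdots>x_{d-1}$ be the zeros of the Gegenbauer polynomial of degree $d-1$ and parameter $\lambda+1$, and let $x_0=1$, $x_d=-1$. Write $x_k=\cos\theta_k$ and, for $1\le k\le d$,
\[
c_k:=[x_k,x_{k-1}],\qquad \Delta_k:=[\theta_{k-1},\theta_k],\qquad \hat k:=\min\{k,d+1-k\}.
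\]
It is classical that $|\Delta_k|\asymp1/d$ for $1\le k\le d$ \cite{Nev}. Hence $|c_k|\asymp\hat k/d^2$. We shall use the Bernstein, Schur and Nikolskii inequalities \cite{MT,Nev}: for fixed $\nu>0$ and all $q\in\Pol_d$,
\begin{equation}\label{eq:BSN}
\nw{q'}{\nu+1}\le C_\nu d\,\nw q\nu,\qquad \nw q\nu\le C_\nu d\,\nw q{\nu+1},\qquad \max_I|q|\le C_\nu d^{\nu+1/2}\nw q\nu .
\end{equation}

We also need the following Marcinkiewicz--Zygmund inequality \cite{MR,Xu}. Let $v,w$ be integrable Jacobi weights such that $v/(w\sqrt{1-x^2})$ and its reciprocal are integrable. If $\xi_1,\ldots,\xi_m$ are the zeros of the $m$-th orthogonal polynomial for $w$, then
\[
\int_Iq^2v\le\frac{C_{v,w}}m\sum_{k=1}^mv(\xi_k)\sqrt{1-\xi_k^2}\;q(\xi_k)^2,\qquad q\in\Pol_{m-1}.
\]
Fix $\delta:=\min\{\lambda,1\}/4$ and let $\nu\in\{\lambda,\lambda-\delta\}$. The hypothesis holds for $v=(1-x^2)^{\nu+1/2}$ and $w=(1-x^2)^{\lambda+1/2}$. If $Z=(1-x^2)q$ with $q\in\Pol_{d-2}$, then \eqref{eq:BSN} gives $\nw{Z'}\nu\le\nw{q'}{\nu+2}+2\nw q\nu\lesssim d\,\nw q{\nu+1}$. Therefore
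\begin{equation}\label{eq:MZ}
\nw{Z'}\nu^2\lesssim d^{3-2\nu}\sum_{k=1}^{d-1}\hat k^{2\nu-2}Z(x_k)^2\qquad\text{for } Z\in\Pol_d \text{ with } Z(\pm1)=0 .
\end{equation}

The next lemma is a weighted form of the $H^1$-stability of Gauss--Lobatto interpolation, which is well known in the Legendre case \cite{BM,Can}. We give a proof, since we need every $\lambda>0$ and two weights on the same grid.

\begin{lemma}\label{lem:chain}
For $\nu\in\{\lambda,\lambda-\delta\}$ and $p\in\Pol_{d-1}$,
\[
\sum_{k=1}^d\hat k^{2\nu}\max_{c_k}p^2\lesssim d^{2\nu+1}\nw p\nu^2\lesssim\sum_{k=1}^d\hat k^{2\nu}\av p{c_k}^2 .
\]
\end{lemma}

\begin{proof}
With $f(\theta)=p(\cos\theta)$, one has $\max_{c_k}p^2\lesssim\int_{\Delta_k}(d\,f^2+d^{-1}f'^2)$. For $1<k<d$ one has $\sin\theta\asymp\hat k/d$ on $\Delta_k$. The left inequality follows from the first estimate in \eqref{eq:BSN} for these $k$, and from the third one for $k=1,d$.

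For the right inequality, let $P'=p$ and $g_k:=|P(x_k)-P(x_{k-1})|\asymp\hat kd^{-2}|\av p{c_k}|$. Let $G$ be the even $2\pi$-periodic function that is affine on each $\Delta_k$ and satisfies $G(\theta_k)=P(x_k)$. Put
\[
r=\lceil\lambda\rceil+2,\qquad m=2\lfloor d/(2r)\rfloor,\qquad H=F_m^r,\qquad g_k^*:=\sum_{j=1}^dg_j\,(1+|k-j|)^{1-2r}.
\]
The Jackson kernel $H$ has degree at most $d$, and $H(0)=1$, $H(\pi)=0$, $\int_{-\pi}^\pi H\asymp1/d$. By the product rule, $|H^{(l)}(\theta)|\lesssim d^{\,l}(1+d|\theta|)^{-2r}$ for $|\theta|\le\pi$ and $l=0,1,2$.

Let $H_0=H/\int_{-\pi}^\pi H$ and $G_0=G*H_0$. The functions $G-G_0$, $G_0'/d$ and $G_0''/d^2$ are the convolutions of $G'$ with the kernels $\mathrm{sgn}(\theta)\int_{|\theta|}^\pi H_0$, $H_0/d$ and $H_0'/d^2$. All three kernels have modulus $\lesssim(1+d|\theta|)^{1-2r}$. Since $\int_{\pm\Delta_j}|G'|=g_j$, we obtain
\begin{equation}\label{eq:jackson}
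|G-G_0|+d^{-1}|G_0'|+d^{-2}|G_0''|\lesssim g_k^*\qquad\text{on }\Delta_k .
\end{equation}
We correct the values at the endpoints by setting
\[
G_1(\theta):=G_0(\theta)+(G-G_0)(0)\,H(\theta)+(G-G_0)(\pi)\,H(\theta-\pi).
\]
From $1+|k-j|\le kj$ we get $g_1^*\le k^{2r-1}g_k^*$, and likewise $g_d^*\le(d+1-k)^{2r-1}g_k^*$. So \eqref{eq:jackson} also holds with $G_1$ in place of $G_0$.

Write $G_1(\theta)=Q(\cos\theta)$ with $Q\in\Pol_d$. Then $|Q'|\lesssim d^2g_k^*/\hat k$ on $c_k$; for $k=1,d$ this uses $G_1'(0)=G_1'(\pi)=0$ and the bound on $G_1''$. Moreover, $Z=P-Q$ vanishes at $\pm1$ and satisfies $|Z(x_k)|\lesssim g_k^*$. By \eqref{eq:MZ},
\[
\nw p\nu^2\le2\nw{Q'}\nu^2+2\nw{Z'}\nu^2\lesssim d^{3-2\nu}\sum_k(\hat k^{\nu-1}g_k^*)^2\lesssim d^{3-2\nu}\sum_k(\hat k^{\nu-1}g_k)^2 .
\]
The last step is Young's convolution inequality. It applies because $\hat k^{\nu-1}\le\hat\jmath^{\,\nu-1}(1+|k-j|)^{|\nu-1|}$ and $2r-1-|\nu-1|>1$. Substituting $g_k\asymp\hat kd^{-2}|\av p{c_k}|$ completes the proof.
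\end{proof}

\subsection{Moving the chain away from the endpoints}

Let $1\le K\le d/4$ be an integer. Put $y_k:=x_k$ for $K\le k\le d-K$, and
\[
y_k:=x_K+\frac{K-k}{2K}(1-x_K),\qquad y_{d-k}:=-y_k\qquad(0\le k<K).
\]
The new chain consists of the \emph{cells} $e_k:=[y_k,y_{k-1}]$, $1\le k\le d$. They satisfy
\[
|e_k|\asymp\bar k/d^2,\qquad\text{where }\bar k:=\max\{\hat k,K\}.
\]

\begin{lemma}\label{lem:moved}
There is $C_0=C_0(\lambda)$ such that, for $p\in\Pol_{d-1}$ and $a_k:=\av p{e_k}$,
\[
\sum_{k=1}^d\bar k^{2\lambda}a_k^2\lesssim d^{2\lambda+1}\nw p\lambda^2\lesssim\sum_{k=1}^d\big(\bar k^{2\lambda}+e^{C_0K}\bar k^{2\lambda-2\delta}\big)a_k^2 .
\]
\end{lemma}

\begin{proof}
The cells with $\hat k\le K$ meet only segments $c_j$ with $\hat\jmath\asymp K$, and each $c_j$ meets $O(1)$ of them. The left inequality thus follows from Lemma \ref{lem:chain}.

Let $\ell_0,\ldots,\ell_d$ be the Lagrange polynomials of the nodes $y_0,\ldots,y_d$. We have $1-x_K\asymp K^2/d^2$, and $x_K-y_l\gtrsim(l-K)^2/d^2$ for $l>K$. Let $x\in[x_K,1]$ and $j<K$. Separating the factors of $\ell_j$ with $l\le K$ from the others, we find
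\[
|\ell_j(x)|\le\frac{(2K)^K}{j!\,(K-j)!}\prod_{l>K}\Big(1+\frac{1-x_K}{x_K-y_l}\Big)\le(4e)^K\prod_{i\ge1}\Big(1+\frac{C^2K^2}{i^2}\Big)\le e^{C_1K},
\]
by the product formula for $\sinh$. The nodes are symmetric, so $|\ell_{d-j}(x)|=|\ell_j(x)|\,|x-y_j|/(x+y_j)\le e^{C_1K}$ as well. The same bounds hold on $[-1,-x_K]$.

The chain $\{c_k\}$ is unisolvent by Lemma \ref{lem:chain}. Let $p_1\in\Pol_{d-1}$ have average $a_k$ on $c_k=e_k$ when $\hat k>K$, and average $0$ on $c_k$ when $\hat k\le K$. By \eqref{eq:BSN} and Lemma \ref{lem:chain} with $\nu=\lambda-\delta$,
\[
\max_Ip_1^2\lesssim M^2:=\sum_{k=1}^d\bar k^{2\lambda-2\delta}a_k^2 .
\]
So $p-p_1$ has averages $O(M)$ on the cells with $\hat k\le K$, and zero averages on the others. It therefore has an antiderivative $P_0$ that vanishes at $y_K,\ldots,y_{d-K}$ and is $O(K^2d^{-2}M)$ at the other $2K$ nodes. Lagrange's formula gives $|P_0(x)|\lesssim K^3e^{C_1K}d^{-2}M$ for $x_K\le|x|\le1$. Since $|c_k|\gtrsim d^{-2}$,
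\[
|\av p{c_k}|=|\av{p-p_1}{c_k}|\lesssim K^3e^{C_1K}M\qquad(\hat k\le K).
\]
Inserting this into Lemma \ref{lem:chain} with $\nu=\lambda$ gives the right inequality.
\end{proof}

\begin{corollary}\label{cor:chain}
One has $\Gamma_\lambda(d,1)\lesssim(d/\log d)^\lambda$.
\end{corollary}

\begin{proof}
Take $s_k=e_k$, with $K\asymp\log d$ such that $e^{C_0K}\le d^{2\delta}$. Lemma \ref{lem:moved} gives $\sigma_1^2\lesssim d\,(d/K)^{2\lambda}$ and $\sigma_d^2\gtrsim d$.
\end{proof}

\subsection{The overlapping segments}

In Section \ref{ssec:example} all the long segments near $1$ shared one endpoint. For general $\lambda$ we use several common endpoints, with dyadic indices.

Let $K\le n\le d^{\lambda/(\lambda+1)}$, where $K$ and $n$ are powers of two. Let $D$ be the largest power of two not exceeding $d/2$; since $d$ is large, $D\ge4n$. Set $\gamma:=\frac58-\frac\lambda2$, and note that
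\begin{equation}\label{eq:gamma}
\gamma<1,\qquad \gamma(1+2\lambda)\le\tfrac{49}{64},\qquad 3-2\lambda-4\gamma=2\lambda-2+4\gamma=\tfrac12 .
\end{equation}
Write $u^+$ for the least power of two that is at least $u$. For $1\le k\le n$ put
\[
z_k:=\frac{\bar k^{+}}{n}\in\Big[\frac kn,1\Big],\qquad h_k:=\min\big\{D,\ (2nz_k^\gamma)^+\big\}.
\]
Then $2\bar k^+\le h_k\le4nz_k^\gamma$, $h_n=2n$, and $h_{k+1}\asymp h_k$. Finally, let $u_0:=\min\{n,h_1,\ldots,h_n\}\ge K$.

\begin{definition}\label{def:family}
An index $k\le n$ is a \emph{link} if $k-1$ is a power of two and $k-1\ge u_0$. Set $m_k:=2(k-1)$ if $k$ is a link, and $m_k:=h_k$ otherwise. The family $\mathcal S(n,K)$ consists of
\[
s_k:=[y_{m_k},y_{k-1}]=e_k\cup\cdots\cup e_{m_k}\quad\text{and}\quad s_{d+1-k}:=-s_k\qquad(1\le k\le n),
\]
together with the cells $s_k:=e_k$ for $n<k\le d-n$.
\end{definition}

The segments $s_1,\ldots,s_n$ lie in $[0,1]$, so the overlap is at most $n+1$. For $k\le n$ one has $\bar k\le m_k\le h_k$, and $s_k$ contains the cells $e_j$ with $m_k/2<j\le m_k$. Hence $|s_k|\asymp m_k^2/d^2$.

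\begin{lemma}\label{lem:sigma1}
For the family $\mathcal S(n,K)$, one has $\sigma_1\lesssim\sqrt d\,\big((d/n)^\lambda+(d/K)^{\lambda-2}\big)$.
\end{lemma}

\begin{proof}
Let $p\in\Pol_{d-1}$, $a_j=\av p{e_j}$ and $E=\sum_j\bar\jmath^{\,2\lambda}a_j^2$. Lemma \ref{lem:moved} gives $E\lesssim d^{2\lambda+1}\nw p\lambda^2$. The segments with $n<k\le d-n$ contribute at most $n^{-2\lambda}E$ to $\sum_k\av p{s_k}^2$. For $k\le n$, the Cauchy--Schwarz inequality gives
\[
\av p{s_k}^2\lesssim m_k^{-4}\Big(\sum_{j=k}^{m_k}\bar\jmath\,|a_j|\Big)^2\le\omega_kE,\qquad\omega_k:=m_k^{-4}\sum_{j=k}^{m_k}\bar\jmath^{\,2-2\lambda}.
\]
By symmetry, it suffices to prove that $\sum_{k\le n}\omega_k\lesssim n^{-2\lambda}+d^{-4}K^{4-2\lambda}$. We split the indices into three groups.

First, suppose that $k$ is not a link and $h_k\ge2nz_k^\gamma$. Then $m_k\asymp nz_k^\gamma$ and $\bar k\asymp nz_k$. The sum in $\omega_k$ is at most $(m_k^{3-2\lambda}+\bar k^{3-2\lambda})(1+\log(m_k/\bar k))$. By \eqref{eq:gamma},
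\[
\omega_k\lesssim n^{-1-2\lambda}\big(z_k^{-\gamma(1+2\lambda)}+z_k^{1/2}\big)\log\frac2{z_k}\lesssim n^{-1-2\lambda}\Big(\frac kn\Big)^{-7/8}.
\]
These terms add up to $O(n^{-2\lambda})$.

Second, consider the links. They exist only if $u_0<n$, which forces $\gamma>0$ and $u_0\ge n^{1-\gamma}$. A link has $\omega_k\asymp(k-1)^{-1-2\lambda}$. Summing a geometric series and using \eqref{eq:gamma}, the links contribute $\lesssim u_0^{-1-2\lambda}\le n^{-2\lambda}$.

The remaining indices have $m_k=D<2nz_k^\gamma$. There are none if $\lambda\le2$, because then $\gamma\ge-3/8$ and $2nz_k^\gamma\le2n^{11/8}\le2d^{11/12}<D$. If $\lambda>2$, they contribute at most
\[
D^{-4}\sum_{j=1}^Dj\,\bar\jmath^{\,2-2\lambda}\lesssim d^{-4}K^{4-2\lambda}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sigmad}
For the family $\mathcal S(n,K)$, one has
\[
\sigma_d^2\gtrsim\frac{d}{1+e^{C_0K}\big(d^{-2\delta}+n^{2\lambda+2}d^{-2\lambda}\big)} .
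\]
\end{lemma}

\begin{proof}
Let $p=P'\in\Pol_{d-1}$, $a_k=\av p{e_k}$ and $B^2=\sum_{k=1}^d\av p{s_k}^2$. In the right-hand sum of Lemma \ref{lem:moved}, the indices $n<k\le d-n$ contribute at most $(d^{2\lambda}+e^{C_0K}d^{2\lambda-2\delta})B^2$. By symmetry, it remains to prove that
\begin{equation}\label{eq:goal}
\sum_{k=1}^n\bar k^{2\lambda}a_k^2\lesssim n^{2\lambda+2}B^2 .
\end{equation}
We shall use the following consequence of \eqref{eq:gamma}:
\begin{equation}\label{eq:weight}
\bar k^{2\lambda}\big(h_k^2/\bar k\big)^2\lesssim n^{2\lambda+2}z_k^{1/2}.
\end{equation}

Call $k\le n$ \emph{exceptional} if $k$ or $k-1$ is a power of two not smaller than $K$. If $k$ is not exceptional, then $k<n$, $z_k=z_{k+1}$, and neither $k$ nor $k+1$ is a link. So $s_k=e_k\cup s_{k+1}$, and
\[
|a_k|\lesssim\frac{h_k^2}{\bar k}\big(|\av p{s_k}|+|\av p{s_{k+1}}|\big).
\]
By \eqref{eq:weight}, these indices contribute $O(n^{2\lambda+2}B^2)$ to the sum in \eqref{eq:goal}.

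For the exceptional indices we use the links. Let $u$ be a power of two with $u_0\le u\le D/2$. The interval $[y_{2u},y_u]$ is the segment $s_{u+1}$ if $u<n$, and a union of cells belonging to the family if $u\ge n$. In both cases the average of $p$ on it has modulus at most $B$. Summing a geometric series, we get
\begin{equation}\label{eq:spine}
|P(y_u)-P(y_{u'})|\lesssim u'^2d^{-2}B\qquad\text{for powers of two } u_0\le u\le u'\le D .
\end{equation}
It follows that $|P(y_{k-1})-P(y_{h_k})|\lesssim h_k^2d^{-2}B$ for all $k\le n$. Indeed, for a link this is \eqref{eq:spine}, and otherwise the difference is $\int_{s_k}p$. The same bound holds for $|P(y_k)-P(y_{h_k})|$. For $k=n$ it is \eqref{eq:spine}. For $k<n$ one passes from $y_k$ to $y_{h_{k+1}}$, and then to $y_{h_k}$ by \eqref{eq:spine}. Therefore $|a_k|\lesssim(h_k^2/\bar k)B$ for all $k\le n$.

Each dyadic value of $z_k$ is taken by at most two exceptional indices. So the sum of $z_k^{1/2}$ over these indices is bounded, and \eqref{eq:weight} gives \eqref{eq:goal}.
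\end{proof}

\subsection{A formula for the optimal conditioning}

\begin{theorem}\label{thm:main}
Let $\lambda>0$. For all integers $d\ge2$ and $1\le L\le d$,
\[
\Gamma_\lambda(d,L)\asymp d^{\lambda/(\lambda+1)}+\Big(\frac{d}{\log d}\Big)^{\lambda-2}+\Big(\frac{d}{L+\log d}\Big)^{\lambda},
\]
with constants that depend only on $\lambda$.
\end{theorem}

\begin{proof}
Chains are unisolvent by Rolle's theorem, so $1\le\Gamma_\lambda(d,L)<\infty$ and we may assume that $d$ is large. The lower bound is Theorem \ref{thm:lower}. If $L\le4\log d$, the upper bound follows from Corollary \ref{cor:chain}.

Let $L>4\log d$. Observe that $\lambda-2\le\lambda/(\lambda+1)$ exactly when $\lambda\le1+\sqrt3$. In this case we take $\mu=\lambda/(\lambda+1)$ and $K=1$. If instead $\lambda>1+\sqrt3$, we can fix $\mu$ with $2/\lambda<\mu<\lambda/(\lambda+1)$. We then take a power of two $K\asymp\log d$ such that
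\[
K\le\log d,\qquad e^{C_0K}\le\min\big\{d^{2\delta},\,d^{2\lambda-\mu(2\lambda+2)}\big\}.
\]

In both cases, let $n$ be the largest power of two not exceeding $\min\{L/2,d^\mu\}$. Then $n\ge K$, and $\mathcal S(n,K)$ has overlap at most $L$. Lemma \ref{lem:sigmad} gives $\sigma_d\gtrsim\sqrt d$. By Lemma \ref{lem:sigma1},
\[
\kappa_2\lesssim(d/L)^\lambda+d^{\lambda(1-\mu)}+(d/K)^{\lambda-2}.
\]
The last two terms are $O(d^{\lambda/(\lambda+1)})$ in the first case and $O((d/\log d)^{\lambda-2})$ in the second. Since $L\asymp L+\log d$, the proof is complete.
\end{proof}

\begin{corollary}\label{cor:free}
Over all families of $d$ segments in $I$,
\[
\inf\kappa_2(\widetilde V_d)\asymp
\begin{cases}
d^{\lambda/(\lambda+1)}&\text{if } 0<\lambda\le1+\sqrt3,\\
(d/\log d)^{\lambda-2}&\text{if } \lambda>1+\sqrt3 .
\end{cases}
\]
In the first case, the optimal order requires an overlap of order at least $d^{\lambda/(\lambda+1)}$. The optimal order is $d^{1/2}$ for the basis $U_{j-1}$, and $d^{1/3}$ for the orthonormal Legendre basis.
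\end{corollary}

\begin{remark}
Let $\xi_1,\ldots,\xi_d$ be distinct nodes in $I$. The nodal matrix $[b_j(\xi_i)]$ is a limit of normalized matrices of disjoint segments. By Theorem \ref{thm:lower}, its conditioning is $\gtrsim(d/\log d)^\lambda$. For every $\lambda>0$, this exceeds the order in Corollary \ref{cor:free} by a power of $d$.
\end{remark}

\section{The non-normalized case: optimality of Chebyshev segments}\label{sec:nonnorm}

In this section $b_j=U_{j-1}$. Every segment in $I$ is the image under the cosine of a unique arc $\Theta_i=[\tau_i-\rho_i,\tau_i+\rho_i]\subset[0,\pi]$. For $v\in\R^d$ and $f_v(\theta):=\sum_jv_j\sin(j\theta)$, one has
\[
[V_dv]_i=\int_{\Theta_i}f_v,\qquad\Vert v\Vert_2^2=\frac2\pi\int_0^\pi f_v^2 .
\]
We measure the size of a family by
\[
a:=\frac1\pi\sum_{i=1}^d\rho_i,\qquad R:=\Big(d\sum_{i=1}^d\rho_i^2\Big)^{1/2}\ge a\pi .
\]
For the families of Example \ref{ex:known} with $a\le1/2$, this is the same parameter $a$. The terms $o(1)$ below refer to $d\to\infty$ and do not depend on the segments.

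Let $\psi_m$ be the convolution of the square wave $\mathrm{sgn}(\sin\theta)$ with $\frac m{2\pi}F_m$. It is a sine polynomial of degree less than $m$. By \eqref{eq:fejer},
\begin{equation}\label{eq:psi}
|\psi_m|\le1,\qquad 1-\psi_m(\theta)\le\frac{2\pi}{m\sin\theta}\quad(0<\theta<\pi).
\end{equation}

\begin{lemma}\label{lem:top}
One has $\sqrt d\,\sigma_1(V_d)\ge(\sqrt2-o(1))R-o(1)$.
\end{lemma}

\begin{proof}
Let $m=\lfloor d/2\rfloor$, $\eta=d^{-1/6}$, and
\[
g(\theta):=\frac1{m^2}\sum_{l=1}^m\frac{\sin^2(l\theta)}{\sin\theta}=\frac1{m^2}\sum_{l=1}^m\sum_{j=1}^l\sin((2j-1)\theta).
\]
This sine polynomial is nonnegative on $[0,\pi]$, and its coefficient vector has norm at most $m^{-1/2}$. Since $\frac1m\sum_{l\le m}\sin^2(l\theta)\gtrsim\min\{1,m^2\sin^2\theta\}$, we have $g(\theta)\gtrsim\eta^2/(d\sin\theta)$ on $[\eta/d,\pi-\eta/d]$.

By \eqref{eq:psi}, there is an absolute constant $C$ such that $f_v:=\psi_d+C\eta^{-2}g$ is at least $1$ on this interval. It is at least $-1$ on the rest of $[0,\pi]$. Hence $[V_dv]_i\ge2\rho_i-4\eta/d$ for all $i$, and so $\sqrt d\,\Vert V_dv\Vert_2\ge2R-4\eta$. The claim follows because $\Vert v\Vert_2\le\sqrt2+O(d^{-1/6})$.
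\end{proof}

\begin{lemma}\label{lem:bottom}
Let $\phi(u):=\sin(\min\{u,\pi/2\})$. One has $\sqrt d\,\sigma_d(V_d)\le\sqrt2\,\phi(R)+o(1)$.
\end{lemma}

\begin{proof}
Let $m=\lfloor\sqrt d\rfloor$ and $N=d-m$. Consider the curve
\[
X(\theta):=\big(\cos(N\theta),\ \psi_m(\theta)\sin(N\theta)\big),
\]
which lies in the unit disc. Its components are cosine polynomials with frequencies in $[d-2m,d]$. Thus $X'=(f_v,f_w)$ for some $v,w\in\R^d$. By Parseval's identity, \eqref{eq:psi} and $|X|\ge|\psi_m|$,
\[
\Vert v\Vert_2^2+\Vert w\Vert_2^2\ge(d-2m)^2\,\frac2\pi\int_0^\pi|X|^2=(2-o(1))\,d^2 .
\]

On the other hand, $\Vert V_dv\Vert_2^2+\Vert V_dw\Vert_2^2=\sum_i\chi_i^2$, where $\chi_i=|X(\tau_i+\rho_i)-X(\tau_i-\rho_i)|\le2$. Bernstein's inequality gives $|\psi_m'|\le m$, so we also have $\chi_i\le2|\sin(N\rho_i)|+2m\rho_i$. We use the second bound when $d\rho_i\le\pi/2$ and the first one otherwise. This gives $\chi_i\le2\phi(d\rho_i)+\pi m/d$.

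The function $u\mapsto\phi(\sqrt u)^2$ is concave. Indeed, its derivative is $\sin(2\sqrt u)/(2\sqrt u)$ for $u\le\pi^2/4$ and zero afterwards. By Jensen's inequality, $\frac1d\sum_i\phi(d\rho_i)^2\le\phi(R)^2$. Therefore
\[
(\sqrt2-o(1))\,d\,\sigma_d(V_d)\le\Big(\sum_i\chi_i^2\Big)^{1/2}\le\sqrt d\,\Big(2\phi(R)+\frac{\pi m}d\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:arc}
Let $b_j=U_{j-1}$ and fix $a_0>0$. Uniformly over all families of $d$ segments in $I$ with $a\ge a_0$,
\begin{equation}\label{eq:arc}
\kappa_2(V_d)\ge(1-o(1))\cdot
\begin{cases}
a\pi/\sin(a\pi)&\text{if } a\le1/2,\\
a\pi&\text{if } a\ge1/2 .
\end{cases}
\end{equation}
For each fixed $a\in(0,1/2]$, the infimum of $\kappa_2(V_d)$ over the families with this value of $a$ tends to $a\pi/\sin(a\pi)$.
\end{theorem}

\begin{proof}
Since $R\ge a_0\pi$, Lemmas \ref{lem:top} and \ref{lem:bottom} give $\kappa_2(V_d)\ge(1-o(1))R/\phi(R)$. The function $u/\phi(u)$ is increasing and $R\ge a\pi$, which proves \eqref{eq:arc}.

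For the last claim we use discrete sine orthogonality, as in \cite{BS,GNS2}. Take $\rho_i=\rho=a\pi/d$ and $\tau_i=i\pi/(d+1)$. Then $[V_d]_{i,j}=\frac2j\sin(j\tau_i)\sin(j\rho)$, and the columns are orthogonal with norms $\sqrt{2(d+1)}\,\sin(j\rho)/j$. These norms decrease with $j$. Hence $\kappa_2(V_d)=d\sin(a\pi/d)/\sin(a\pi)\le a\pi/\sin(a\pi)$.
\end{proof}

Thus, for $a\le1/2$, the term $a\pi/\sin(a\pi)$ in Example \ref{ex:known} is forced by the total arc-length alone. The term $\sqrt2$ is due to the position of the midpoints.

\begin{corollary}\label{cor:cover}
Let $b_j=U_{j-1}$. If the segments cover $I$, then $\kappa_2(V_d)\ge\pi/2-o(1)$, so Chebyshev segments are asymptotically optimal among all coverings. If $|s_i|\ge\varepsilon$ for all $i$, with $\varepsilon>0$ fixed, then $\kappa_2(V_d)\ge(1-o(1))\,\varepsilon d/2$.
\end{corollary}

\begin{proof}
In the first case the arcs cover $[0,\pi]$, so $a\ge1/2$. In the second case $2\rho_i\ge|s_i|\ge\varepsilon$, so $a\pi\ge\varepsilon d/2$.
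\end{proof}

\begin{remark}\label{rem:large}
The linear growth in \eqref{eq:arc} has the right order. Let $n$ divide $d$, and split the Chebyshev segments into blocks of $n$ consecutive ones. Replace the $k$-th segment of each block by the union of the first $k$. The new family has $a=(n+1)/4$. Its matrix is obtained from $V_d^{\mathrm{Ch}}$ by multiplying each block of rows by a triangular matrix of ones, whose conditioning is at most $2n$ (see \cite[Proposition 2]{GNS2} for the exact value). Hence $\kappa_2(V_d)\le\pi n<4a\pi$.
\end{remark}

\section*{Conclusions and further directions}

The two estimates of \cite{BS} for Chebyshev segments behave differently under optimization. The constant $\pi/2$ for $V_d$ cannot be lowered asymptotically by any covering of $[-1,1]$. The linear bound for $\widetilde V_d$ can be lowered to the order $\sqrt d$ and no further. Theorem \ref{thm:main} gives the optimal order for every amount of overlap, in every orthonormal Gegenbauer basis with $\lambda>0$.

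Two constants are not determined here. One is the best constant in front of $\sqrt d$, which is at most $2\sqrt\pi$ by \eqref{eq:sqrt}. The other is the least asymptotic value of $\kappa_2(V_d)$ for a given $a>1/2$, where Remark \ref{rem:large} matches \eqref{eq:arc} only for special values of $a$ and within a factor of four.

\begin{thebibliography}{99}

\bibitem{Beck} B. Beckermann, The condition number of real Vandermonde, Krylov and positive definite Hankel matrices, \emph{Numer. Math.} 85 (2000), 553--577.

\bibitem{BM} C. Bernardi, Y. Maday, Polynomial interpolation results in Sobolev spaces, \emph{J. Comput. Appl. Math.} 43 (1992), 53--80.

\bibitem{BE} L. Bruni Bruno, W. Erb, Polynomial interpolation of function averages on interval segments, \emph{SIAM J. Numer. Anal.} 62 (2024); arXiv:2309.00328.

\bibitem{BS} L. Bruni Bruno, S. Serra-Capizzano, On the conditioning of polynomial histopolation, arXiv:2511.15395 (2025).

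\bibitem{Can} C. Canuto, Stabilization of spectral methods by finite element bubble functions, \emph{Comput. Methods Appl. Mech. Engrg.} 116 (1994), 13--26.

\bibitem{Gau} W. Gautschi, The condition of Vandermonde-like matrices involving orthogonal polynomials, \emph{Linear Algebra Appl.} 52/53 (1983), 293--300.

\bibitem{GNS1} A. Guessab, F. Nudo, S. Serra-Capizzano, Spectral distribution of Jacobi weighted histopolation matrices via GLT theory, arXiv:2605.23501 (2026).

\bibitem{GNS2} A. Guessab, F. Nudo, S. Serra-Capizzano, Exactly diagonal Gram matrices in Jacobi weighted histopolation, arXiv:2608.25714 (2026).

\bibitem{GNS3} A. Guessab, F. Nudo, S. Serra-Capizzano, Conditioning and singular value distribution of Jacobi weighted histopolation matrices, arXiv:2610.04383 (2026).

\bibitem{Kui} A. B. J. Kuijlaars, The minimal number of nodes in Chebyshev type quadrature formulas, \emph{Indag. Math. (N.S.)} 4 (1993), 339--362.

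\bibitem{MR} G. Mastroianni, M. G. Russo, Lagrange interpolation in weighted Besov spaces, \emph{Constr. Approx.} 15 (1999), 257--289.

\bibitem{MT} G. Mastroianni, V. Totik, Weighted polynomial inequalities with doubling and $A_\infty$ weights, \emph{Constr. Approx.} 16 (2000), 37--71.

\bibitem{Nev} P. Nevai, \emph{Orthogonal Polynomials}, Mem. Amer. Math. Soc. 18 (1979), no. 213.

\bibitem{Xu} Y. Xu, On the Marcinkiewicz--Zygmund inequality, in: \emph{Progress in Approximation Theory}, Academic Press, 1991, 879--891.

\end{thebibliography}

\end{document}
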